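# SUBANALYTICITY OF OPTIMAL CONTROLS FOR PROBLEMS WITH MOVING CONTROL SETS AND DEPENDENT STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal extremals of control-affine problems with finitely many state constraints, a time-varying convex control set and a cost that is strongly convex in the control. Shvartsman and Vinter showed that the motion of the control set can give the optimal control a square root singularity. We prove that, for subanalytic data with Lipschitz first derivatives, all singularities are of this algebraic kind: the control has finitely many analytic arcs, with convergent fractional power series at their ends. The control set need not be described by smooth inequalities, and the active state constraints may be arbitrarily dependent. We assume that they factor through an output of relative degree one that is transversal to the normals of the control set. We also examine positive linear independence as a substitute for this assumption. For analytic problems without control constraints, it excludes chattering when there is one input, but not when there are two. Finally, with no subanalyticity and no constraint qualification, Lipschitz motion of the control set implies Hölder continuity of the control with index 1/2, for any number of state constraints.

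**Key Words.** Optimal control, state constraints, moving convex sets, chattering, subanalytic functions.

**AMS Subject Classification.** Primary: 49N60, 49K15. Secondary: 32B20.

## 1 Introduction

This paper concerns the structure of solutions to the problem

$$
(\mathcal P)\ \begin{cases}
\text{Minimize } g(x(S),x(T))+\int_S^T L(t,x(t),u(t))\,dt\\
\text{subject to } \dot x=f(t,x)+G(t,x)u,\quad u(t)\in U(t)\quad\text{a.e.},\\
h_j(t,x(t))\le 0\quad\text{for } t\in[S,T],\ j=1,\dots,r,\\
(x(S),x(T))\in\mathcal C .
\end{cases}
$$

The state $x:[S,T]\to\mathbb R^n$ is absolutely continuous and the control $u:[S,T]\to\mathbb R^m$ is measurable. The sets $U(t)$ are convex and $L$ is strongly convex in $u$. We fix a feasible pair $(\bar x,\bar u)$ that satisfies the Maximum Principle in normal form, and write
$$\mathcal J(t)=\{j: h_j(t,\bar x(t))=0\}.$$
A *junction* is a time near which $\mathcal J$ is not constant. The pair *chatters* if it has infinitely many junctions.

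Hager [11] proved Lipschitz continuity of $\bar u$ under linear independence of the active constraints. For a fixed control set, Galbraith and Vinter [10] weakened this hypothesis to positive linear independence. Shvartsman and Vinter [19] then found that a moving control set behaves differently. In their example a triangle moves in a Lipschitz manner and the optimal control is $(\sin\sqrt t,\cos\sqrt t)$. Under a constraint qualification they proved Hölder continuity with index 1/2 when $r=1$. For $r>1$ they obtained only a "lower Hölder" property, which rules out isolated power singularities of smaller exponent. Related results appear in [4].

This leaves open whether the singularities are isolated, and whether they are power singularities at all. Finiteness of the number of junctions is a hypothesis in the analysis of shooting methods [5], and multiple-arc methods use both analyticity of the arcs and the exponents at the junctions [21]. For state constraints of higher order, finiteness can fail [16].

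Finiteness is known in several special situations. Dontchev and Kolmanovsky [7] obtained piecewise analyticity for certain constrained problems. Albrecht and Berg [1] treated geodesics around one analytic obstacle, and Yang [24] treated planar semialgebraic sets. There are also results for piecewise analytic vector fields and strongly regular complementarity systems [20], [15], [18]. The results for differential systems rest on finitely many analytic vector fields that extend across the switching surfaces. Problem $(\mathcal P)$ has no such description. The maximizer of the Hamiltonian has branch points, the multipliers may be unbounded, and dependent constraints may define singular varieties.

Our main result, Theorem 3.1, states that $\bar u$ is nevertheless a *subanalytic function of time*, provided the data are subanalytic and a transversality hypothesis (H5) holds. Thus there are finitely many junctions, and at each singular time $\bar u$ has convergent one-sided expansions in fractional powers.

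Two further results concern the hypotheses of [19]. Theorem 3.2 replaces lower Hölder continuity by Hölder continuity for every $r$ and removes the constraint qualification. Section 4 shows that, for analytic problems without control constraints, positive linear independence excludes chattering when $m=1$ but not when $m=2$.

The proof of Theorem 3.1 has three stages. We construct an asymptotic expansion of the extremal, prove that it converges, and show that the remainder vanishes. Ballard [2] followed a plan of this kind for analytic mechanical systems with unilateral constraints. In optimal control the constraint force has the opposite sign, and initial data do not determine the extremal. The expansion must therefore be extracted from the extremal itself. We do this by a blow-up analysis, with a monotonicity formula modelled on that of Weiss [23] but adapted to a nonquadratic limit Lagrangian.

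A function is of class $C^{1+}$ if it has a locally Lipschitz derivative. For a convex set $K$, we write $N_K$ for the normal cone, $\Psi_K$ for the indicator function and $\Pi_K$ for the projection. The letters $c$ and $C$ denote positive real constants that may change from line to line.

## 2 The Maximum Principle and Subanalytic Functions

Put $\mathcal H(t,x,q,u)=\langle q,f(t,x)+G(t,x)u\rangle-L(t,x,u)$.

**Definition 2.1** A feasible pair $(\bar x,\bar u)$ is a *normal extremal* if there are $p\in W^{1,1}$ and finite non-negative measures $\mu_j$, supported in $\{t:h_j(t,\bar x(t))=0\}$, such that, with
$$q(t)=p(t)+\sum_j\int_{[S,t]}\nabla_xh_j(s,\bar x(s))\,\mu_j(ds),$$
we have almost everywhere
$$-\dot p\in\operatorname{co}\partial_x\mathcal H(t,\bar x,q,\bar u),\qquad \mathcal H(t,\bar x,q,\bar u)=\max_{u\in U(t)}\mathcal H(t,\bar x,q,u).$$

See [22] for the Maximum Principle and [10] for conditions under which minimizers are normal. The endpoint transversality condition is not needed for our regularity results.

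We call a set or function *definable* if it is globally subanalytic. We use the following facts from [9] and [8, Section 2].

**(D1)** Bounded subanalytic sets are definable. So is every set or function obtained from definable ones by a first-order formula. Definable sets have finite cell decompositions.

**(D2)** The germs at $0^+$ of definable functions of $t$ are the convergent series $\sum_{i\ge i_0}c_it^{i/D}$, where $i_0\in\mathbb Z$ and $D\in\mathbb N$. We call them *Puiseux germs*. Derivatives of Puiseux germs, and primitives of integrable ones, are again Puiseux germs.

**(D3)** A definable function agrees at each point with one of finitely many *terms*. Terms are built from coordinates and constants by field operations, roots and restricted analytic functions. A restricted analytic function is obtained from a function analytic near the cube $[-1,1]^l$ by setting it to zero outside the cube.

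**(D4)** Let $\mathbb L$ be the field of formal series $\sum_{\alpha\in\mathbb Q}c_\alpha t^\alpha$ with finitely many exponents below any given bound, ordered by the sign of the leading coefficient. Definable sets and functions extend to $\mathbb L$ with all their first-order properties. Restricted analytic functions act by their Taylor series, and on Puiseux germs the extension is composition of germs.

The field $\mathbb L$ is the completion of the Puiseux germs with respect to order of vanishing. Its elements are differentiated term by term, and the symbols $O$ and $o$ refer to their leading exponents.

## 3 Conditions for Subanalyticity of Normal Extremals

We use the following hypotheses. Only the values of the data for $(t,x)$ near the graph of $\bar x$ matter.

**(H1)** $f$, $G$ and $L$ are locally Lipschitz, and the $h_j$ are of class $C^{1+}$.

**(H2)** For some $\sigma>0$, each function $u\mapsto L(t,x,u)-\frac\sigma2|u|^2$ is convex and differentiable. The gradient $\nabla_uL$ is locally Lipschitz in $(t,x)$, uniformly for bounded $u$.

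**(H3)** The sets $U(t)$ are closed and convex, and they all meet one fixed ball.

**(H4)** $f$, $G$, $L$ and the $h_j$ are subanalytic and of class $C^{1+}$. The graph of $U$ is subanalytic.

Under (H1)–(H4), $\bar u$ has a representative with one-sided limits everywhere (Lemma 5.1). We always use this representative.

**(H5)** Let $\mathcal J(\tau)\ne\emptyset$ and let $u_0$ be a one-sided limit of $\bar u$ at $\tau$. Near $(\tau,\bar x(\tau),u_0)$ there exist a subanalytic $C^3$ map $\pi(t,x)\in\mathbb R^k$, subanalytic $C^{1+}$ functions $\phi_j$, and a continuous matrix function $E(t,u)$, Lipschitz in $u$ uniformly in $t$, such that

a) $h_j(t,x)=\phi_j(t,\pi(t,x))$ for $j\in\mathcal J(\tau)$;

b) $N_{U(t)}(u)\subset\operatorname{range}E(t,u)$ for $u\in U(t)$;

c) the columns of $[\,G^T\pi_x^T\ \ E\,]$ are linearly independent at $(\tau,\bar x(\tau),u_0)$.

No rank or sign condition is placed on the gradients of the $\phi_j$. Hager's condition is the case in which $\pi$ lists the active state constraints and $E$ lists the gradients of the active control constraints. If $U(t)=\mathbb R^m$ and $G$ has rank $n$, then (H5) holds with $\pi=x$, whatever the $h_j$. If $U(t)=\{u:\psi(t,u)\in Z(t)\}$, where $\psi$ is smooth and $\psi_u$ is onto, then b) holds with $E=\psi_u^T$, however singular the sets $Z(t)$.

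**Theorem 3.1** *Let $(\bar x,\bar u)$ be a normal extremal and assume (H1)–(H5). Then $\bar x$, $\bar u$ and $q$ are subanalytic on $[S,T]$. In particular, there is a finite partition $S=t_0<\dots<t_N=T$ such that*

*(i) on each $(t_{i-1},t_i)$, the set $\mathcal J(t)$ is constant and $\bar x,\bar u,q$ are analytic;*

*(ii) on either side of each $t_i$, these functions are convergent power series in $|t-t_i|^{1/D}$, for some integer $D$.*

The theorem does not require $U$ to be Lipschitz continuous. When it is, the following result restricts the exponents. It uses neither (H4) nor (H5).

**Theorem 3.2** *Let $(\bar x,\bar u)$ be a normal extremal. Assume (H1)–(H3), and that $U$ is Lipschitz continuous in the Hausdorff metric. Then, for any $r$, $\bar u$ has a representative that is Hölder continuous with index $1/2$ on $[S,T]$.*

When both theorems apply, the first non-constant term in (ii) for $\bar u$ has a rational exponent $\alpha\ge1/2$. A variant of the triangle in [19] shows that every such exponent occurs, even on a boundary arc.

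**Example 3.3** Let $\alpha\ge1/2$ be rational and let
$$\Delta(t)=\operatorname{co}\{(0,1+2t^{2\alpha}),\ (t^\alpha,1),\ (1,1)\},\qquad 0\le t\le1 .$$
Minimize $-x(1)+\frac12\int_0^1|u|^2dt$ subject to
$$\dot x=u_3-u_1,\qquad x(0)=0,\qquad x\le0,\qquad u\in\Delta(t)\times\mathbb R.$$

For $s<t$ we have $(t^\alpha,1)\in\Delta(s)$, while $(s^\alpha,1)$ is within $2(t^{2\alpha}-s^{2\alpha})$ of $\Delta(t)$. Hence $\Delta$ is Lipschitz continuous. Hypothesis (H5) holds with $\pi=x$ and with the first two coordinate vectors as the columns of $E$.

The projection of $(-t^\alpha,0)$ on $\Delta(t)$ is $(t^\alpha,1)$. Thus
$$\bar x=0,\qquad \bar u=(t^\alpha,1,t^\alpha),\qquad q=t^\alpha$$
is a normal extremal. It is the minimizer, since the problem is convex and $q(1)=1$. For $\alpha<1$ the density of the multiplier is unbounded.

## 4 Regularity of Optimal Controls under Positive Linear Independence

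In the absence of control constraints, the qualification used in [10] and [19] reads as follows.

**(PLI)** For each $t$, $\ \sum_{j\in\mathcal J(t)}\alpha_jG^T\nabla_xh_j(t,\bar x(t))\ne0$ whenever the $\alpha_j$ are non-negative and not all zero.

It forces every active constraint to have order one, and it suffices for Lipschitz continuity. It cannot replace (H5), because the difference of two first-order constraints may have higher order.

**Example 4.1** For small $\varepsilon>0$, consider
$$
\begin{cases}
\text{Minimize }\int_0^1\big(z+\tfrac12u_1^2+\tfrac12u_2^2\big)dt\\
\dot z=u_1,\quad \ddot y=u_2,\quad y-z\le0,\quad -y-z\le0,\\
(z,y,\dot y)(0)=(2\varepsilon,\varepsilon,0).
\end{cases}
$$
Both vectors $G^T\nabla_xh_j$ equal $(-1,0)$, so (PLI) holds. We show that the minimizer chatters. The mechanism is the one found by Berkovitz and Pollard [3] for variational problems involving $|y|$ and $\ddot y^2$.

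The problem is strictly convex and coercive, and the constant trajectory is strictly feasible. So there is a unique minimizer, and it is normal. The adjoint equations give
$$d\dot z=dt-d\mu_1-d\mu_2,\qquad d\dddot y=d\mu_2-d\mu_1 .$$
By Theorem 3.2, $\dot z$ is continuous. Hence the $\mu_j$ have no atoms in $(0,1)$, and $y\in C^3(0,1)$.

Put $\mathcal E(t)=\int_t^1(z+\dot z^2+\ddot y^2)$, so that $\mathcal E(0)\le4\varepsilon\le1$. Let $t+\ell\le1/2$, and let $\chi$ be a smooth cutoff equal to $0$ before $t$ and to $1$ after $t+\ell$. The variations $(1-\delta\chi)(z,y)$ are feasible for small $\delta>0$. Differentiating the cost in $\delta$ gives, with norms over $[t,1]$,
$$\mathcal E(t+\ell)\le C\ell^{-2}\mathcal E(t)^{1/2}\big(\|z\|_2+\|y\|_2+\|\dot y\|_2\big).$$
Now $\|y\|_1\le\|z\|_1\le\mathcal E(t)$ and $\|z\|_\infty+\|y\|_{H^2}\le C\mathcal E(t)^{1/2}$. By interpolation, $\|z\|_2+\|y\|_2\le C\mathcal E(t)^{3/4}$ and $\|\dot y\|_2\le C\mathcal E(t)^{5/8}$. Therefore
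$$\mathcal E(t+\ell)\le C\ell^{-2}\mathcal E(t)^{9/8}.$$
Iterating with $\ell=\frac14,\frac18,\dots$ gives $\mathcal E(1/2)=0$ if $\varepsilon$ is small.

Let $\tau=\sup\{t:y(t)\ne0\}\in(0,1/2]$. Then $y$ and its first three derivatives vanish at $\tau$. Suppose that $\mathcal J$ is constant just before $\tau$. If both constraints are active there, or if neither is, then $y=0$ there, contrary to the definition of $\tau$. If only the first is active, then $z=y>0$ and $y^{(4)}=\ddot y-1<0$ near $\tau$. Taylor's formula gives $y<0$, a contradiction. The remaining case is symmetric. Thus junctions accumulate at $\tau$.

The second input is essential, as the next theorem shows. It also covers cases in which (H5) fails.

**Theorem 4.2** *Let $m=1$ and $U(t)=\mathbb R$, and let $f,G,L,h_j$ be analytic. Assume (H2), and let $(\bar x,\bar u)$ be a normal extremal satisfying (PLI). Then there are finitely many junctions, and $\bar u$ is analytic on each closed interval of a finite partition of $[S,T]$.*

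## 5 Preliminary Analysis

Let $u^*(t,x,q)$ be the maximizer of $\mathcal H(t,x,q,\cdot)$ over $U(t)$. It is characterized by
$$G^Tq-\nabla_uL(t,x,u^*)\in N_{U(t)}(u^*).\tag{5.1}$$

**Lemma 5.1** *Assume (H1)–(H3). On bounded sets, $u^*$ is bounded and is Lipschitz in $(x,q)$ uniformly in $t$. The control $\bar u=u^*(t,\bar x,q)$ is bounded, and $\bar x$ and $p$ are Lipschitz. Under (H4), $u^*$ is definable on compact boxes and $\bar u$ has one-sided limits.*

**Proof.** Comparison with a point of $U(t)$ of bounded norm bounds $u^*$, by strong convexity. The Lipschitz estimate follows from (5.1), (H2) and monotonicity of the normal cone, as in [19, Lemma 5.1]. Since $q$ is bounded, so are $\bar u$, $\dot{\bar x}$ and $\dot p$.

Under (H4), definability follows from (D1). By (D2), $u^*(\cdot,x,q)$ has one-sided limits, and so does $q$. The Lipschitz estimate transfers this property to $\bar u$. □

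For the rest of this section assume (H1)–(H5). Fix a time in $[S,T)$ and translate it to $0$. All statements refer to sufficiently small $t>0$, and $\nabla\phi_j$ denotes the gradient in the second argument.

**Lemma 5.2** *There are Lipschitz functions $y,\zeta$ vanishing at $0$, and a function $\lambda$, such that*
$$\dot y=A(t,\lambda,\zeta),\qquad\dot\zeta=B(t,\lambda,\zeta),\qquad\lambda(t)=\sum_j\int_{(0,t]}\nabla\phi_j(s,y(s))\,\mu_j(ds),\tag{5.2}$$
*and $\phi_j(t,y(t))\le0$, with equality on $\operatorname{supp}\mu_j$. The functions $\bar x,q,\bar u$ are definable functions of $(t,\lambda,\zeta)$.*

*The maps $A$ and $B$ are defined for small $t>0$ and small $(\lambda,\zeta)$. They are definable, bounded, and Lipschitz in $(\lambda,\zeta)$ uniformly in $t$. Moreover $A(t,\cdot,\zeta)$ is a gradient, and*
$$\langle A(t,\lambda,\zeta)-A(t,\lambda',\zeta),\lambda-\lambda'\rangle\ge c|\lambda-\lambda'|^2.\tag{5.3}$$

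**Proof.** If $\mathcal J(0)=\emptyset$, take $k=0$, so that $y$ and $\lambda$ are absent. Otherwise apply (H5) with $u_0=\bar u(0^+)$.

Put $y=\pi(t,\bar x)$, define $\lambda$ by (5.2), and put $\tilde p=q-\pi_x^T\lambda$ and $\zeta=(\bar x,\tilde p)$. Translate coordinates so that $y$ and $\zeta$ vanish at $0$. The measures cancel in $d\tilde p$, leaving
$$\dot{\tilde p}=-\nabla_x\mathcal H-\Big(\frac d{dt}\pi_x\Big)^T\lambda .$$
Substituting $u=u^*(t,x,\tilde p+\pi_x^T\lambda)$ defines $B$, and also $A=\pi_t+\pi_x(f+Gu)$. The map $A$ is the gradient in $\lambda$ of $\langle\lambda,\pi_t\rangle+\max_u\mathcal H$. By Lemma 5.1, only (5.3) remains to be proved.

Let $u,u'$ correspond to $\lambda,\lambda'$. Both are near $u_0$. By (5.1) and (H5)b),
$$G^T\pi_x^T(\lambda-\lambda')=\nabla_uL(u)-\nabla_uL(u')+E(t,u)\beta-E(t,u')\beta',$$
where $E(t,u)\beta$ and $E(t,u')\beta'$ are normals at $u$ and $u'$, and $\beta,\beta'$ are bounded. Pairing with $u-u'$ shows that the left side of (5.3) is at least $\sigma|u-u'|^2$. The same identity gives
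$$|G^T\pi_x^T(\lambda-\lambda')-E(t,u)(\beta-\beta')|\le C|u-u'|.$$
By (H5)c), $|\lambda-\lambda'|\le C|u-u'|$. □

We discard every constraint that is inactive on some interval $(0,\varepsilon)$. Write $\mu=\sum_j\mu_j$, restricted to $t>0$, and
$$\|v\|_t=\Big(\frac1t\int_0^t|v|^2\Big)^{1/2}.$$

**Lemma 5.3** *There is $\delta>0$ such that $\|\lambda\|_t=O(t^\delta)$.*

**Proof.** By (D2), $A(t,0,\zeta(t))=v_0+O(t^\delta)$ for some $v_0$ and some $\delta\in(0,1/2]$. Put $Y=y-tv_0$. Since $\lambda(0^+)=0$, we have $Y=o(t)$. Each remaining constraint is active at times tending to $0$, so $\phi_j(t,tv_0)=O(t^2)$.

Interchanging integrals as in [19, Lemma 5.7], we obtain
$$
\begin{aligned}
\int_0^t\langle\lambda,\dot Y\rangle&=\sum_j\int_{(0,t]}\langle\nabla\phi_j(s,y(s)),Y(t)-Y(s)\rangle\,\mu_j(ds)\\
&=\sum_j\int_{(0,t]}\big[\phi_j(t,y(t))-\phi_j(s,y(s))+O(t^2)\big]\mu_j(ds)\le Ct^2.
\end{aligned}
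$$
By (5.3), the left side is at least $ct\|\lambda\|_t^2-Ct^{1+\delta}\|\lambda\|_t$. □

Next consider a nonempty polyhedron $K(t)=\{v:\langle a_j(t),v\rangle\le b_j(t)\text{ for all }j\}$ with Puiseux coefficients. Call an index set $J$, possibly empty, *independent* if the $a_j(t)$, $j\in J$, are linearly independent for small $t$. For such $J$, write the projection on $\{v:\langle a_j,v\rangle=b_j,\ j\in J\}$ as
$$v\mapsto P_J(t)v+s_J(t).$$
Here $P_J$ and $s_J$ are Puiseux germs. As $t\to0$, $P_J(t)$ tends to an orthogonal projection $P_J^0$.

**Lemma 5.4** *The point $\Pi_{K(t)}v$ is always one of the points $P_J(t)v+s_J(t)$, and it depends continuously on $t$. For some $N$,*
$$\operatorname{dist}(v,K(t))\le t^{-N}\max_j\big(\langle a_j(t),v\rangle-b_j(t)\big)_+.\tag{5.4}$$

**Proof.** By Carathéodory's theorem, $v-\Pi v=\sum_{j\in J}\beta_ja_j$, where $\beta_j\ge0$ and $J$ is independent and active at $\Pi v$. This gives the first assertion.

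By (D2), $\sum\beta_j\le t^{-N}|v-\Pi v|$. Since $|v-\Pi v|^2=\sum\beta_j(\langle a_j,v\rangle-b_j)$, we obtain (5.4). Hence $K$ is lower semicontinuous. Its graph is closed, so the projection is continuous in $t$. □

In particular, $t\mapsto\Pi_{K(t)}v$ is locally Lipschitz, and its derivative is almost everywhere that of a selected piece.

We now set up one round of the approximation. Suppose that $a_0\ge1$ is rational and that there are Puiseux germs $y^\circ,\zeta^\circ$ with
$$|y-y^\circ|+|\zeta-\zeta^\circ|=O(t^{a_0}).\tag{5.5}$$
Put $b=a_0+\frac12$ and
$$K(t)=\{v:\ \phi_j(t,y^\circ)+\langle\nabla\phi_j(t,y^\circ),v-y^\circ\rangle\le C_0t^{2a_0}\text{ for all }j\},$$
with $C_0$ so large that $y(t)\in K(t)$. Since $\nabla\phi_j$ is Lipschitz,
$$\langle\nabla\phi_j(t,y),v-y\rangle\le C\big(t^{2a_0}+|v-y|^2\big)\quad\text{if } v\in K(t)\text{ and }\phi_j(t,y(t))=0.\tag{5.6}$$

A *reference* is a Puiseux germ $\bar\lambda$ with $\bar\lambda(0^+)=0$. To it we attach
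$$\bar y=\int_0^tA(s,\bar\lambda,\zeta^\circ)\,ds,\qquad e_J=P_J(\bar y+t^2\dot{\bar\lambda})+s_J-\bar y,$$
$$I(\bar\lambda)=\{a\ge1:\ \|\lambda-\bar\lambda\|_t=o(t^{a-1})\}.$$
We call $e_J$ the *$J$-defect*. It vanishes when $\bar y$ moves in the affine subspace indexed by $J$ and $\dot{\bar\lambda}$ is normal to that subspace.

**Lemma 5.5** *Let $J$ be independent and $\beta>1$.*

*(i) Two references with $J$-defects $O(t^\beta)$ differ by $O(t^{\beta-1})$.*

*(ii) If some reference has $J$-defect $O(t^\beta)$, then some reference has $J$-defect $O(t^{b+1})$.*

**Proof.** Omit the index $J$, and put $Q=I-P$ and $Q^0=I-P^0$. The differences between the quantities attached to two references satisfy
$$\Delta e=t^2P\,\Delta\dot\lambda-Q\,\Delta y.$$

(i) Suppose that $\Delta\lambda$ has leading term $\nu t^{\alpha-1}$, with $1<\alpha<\beta$. By (5.3), $\Delta y=wt^\alpha+o(t^\alpha)$ with $\langle\nu,w\rangle>0$. The coefficient of $t^\alpha$ in $\Delta e$ vanishes, so $P^0\nu=0$ and $Q^0w=0$. Then $\langle\nu,w\rangle=0$, a contradiction.

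(ii) Let $\bar\lambda$ have defect $e=O(t^\beta)$. Define $\Delta\lambda$ by
$$P^0\Delta\lambda=-P^0\int_0^ts^{-2}e\,ds,\qquad Q^0\big[A(t,\bar\lambda+\Delta\lambda,\zeta^\circ)-A(t,\bar\lambda,\zeta^\circ)\big]=Q^0\dot e .$$
By (5.3), the second equation determines $Q^0\Delta\lambda$ uniquely, and $\Delta\lambda=O(t^{\beta-1})$. The solution is definable, hence a Puiseux germ.

By construction $t^2P^0\Delta\dot\lambda-Q^0\Delta y=-e$. The new defect is therefore $(P-P^0)(t^2\Delta\dot\lambda+\Delta y)$. This raises $\beta$ by a fixed positive amount, and finitely many repetitions suffice. □

The next lemma is the central step.

**Lemma 5.6** *Let $\bar\lambda$ be a reference. Let $\theta$ be the reciprocal of a positive integer, such that all $P_J$ and $e_J$ are series in integer powers of $t^\theta$. Suppose that*
$$a\in\theta\mathbb Z,\qquad 1+\theta<a\le b,\qquad a-\theta\in I(\bar\lambda).$$
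*Then there are a reference $\lambda^+$ and an independent set $J$ such that $a\in I(\lambda^+)$ and the $J$-defect of $\lambda^+$ is $o(t^a)$.*

**Proof.** *Step 1: Rescaling.* Put $t=e^s$, denote $d/ds$ by a prime, and set $\rho=2a-1$,
$$w=t^{-a}(y-\bar y),\qquad\nu=t^{1-a}(\lambda-\bar\lambda),$$
$$\mathcal N(s)^2=t^{2-2a}\|\lambda-\bar\lambda\|_t^2=\int_{-\infty}^0e^{\rho\tau}|\nu(s+\tau)|^2d\tau .$$
By (5.2), (5.5) and the hypothesis, as $s\to-\infty$,
$$w'+aw=\mathcal A(s,\nu)+o(1),\qquad|w|\le C\mathcal N+o(1),\qquad\mathcal N=o(t^{-\theta}).\tag{5.7}$$
Here
$$\mathcal A(s,\nu)=t^{1-a}\big[A(t,\bar\lambda+t^{a-1}\nu,\zeta^\circ)-A(t,\bar\lambda,\zeta^\circ)\big]$$
vanishes at $\nu=0$ and is uniformly Lipschitz and strongly monotone in $\nu$.

Define
$$V(s,v)=\Psi_{K(t)}(\bar y+t^av)-t^{2-a}\langle\dot{\bar\lambda},v\rangle.$$
For compactly supported $v\in H^1$, put
$$[\nu,v]=\int\langle\nu,(a-1)v-v'\rangle\,ds .$$
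This is the action on $v$ of $d\nu+(a-1)\nu\,ds=t^{1-a}d\lambda-t^{2-a}\dot{\bar\lambda}\,ds$.

Let $\chi\ge0$ be Lipschitz with compact support, and let $z$ be Lipschitz with $V(s,z(s))<\infty$ on that support. Since $a\le b$, (5.6) gives
$$[\nu,\chi(z-w)]\le\int\chi\big(V(s,z)-V(s,w)\big)ds+C\int\chi\,(1+|z-w|^2)\,d\mu.\tag{5.8}$$
Here $\mu$ has been transported to the variable $s$, so the mass of $(-\infty,s]$ tends to $0$ as $s\to-\infty$.

*Step 2: The limit potential.* The proximal map of $V(s,\cdot)$ is
$$R(s,v)=t^{-a}\big[\Pi_{K(t)}(\bar y+t^2\dot{\bar\lambda}+t^av)-\bar y\big].$$
By Lemma 5.4, it is a continuous selection from the maps $P_Jv+t^{-a}e_J$.

We claim that $z_0=R(\cdot,0)$ is bounded. It is definable in $t$, so it eventually coincides with one $t^{-a}e_J$. If it were unbounded, then $|z_0|\sim ct^{-\beta}$ and $z_0'=O(t^{-\beta})$ for some $\beta\ge\theta$. Since $-z_0\in\partial V(s,z_0)$,
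$$V(s,z_0)-V(s,w)\le\langle z_0,w-z_0\rangle=-(1+o(1))|z_0|^2.$$
Use $z=z_0$ in (5.8), with translates of a fixed cutoff. By (5.7) the left side is $o(t^{-2\beta})$, whereas the right side is at most $-ct^{-2\beta}$. This proves the claim.

Hence $|R(s,v)|\le C+|v|$. Each $t^{-a}e_J$ either has a finite limit $c_J$ or has norm at least $ct^{-\theta}$. For $|v|\le c_1t^{-\theta}$, with $c_1$ small, only pieces of the first kind can be selected. Differentiating these and integrating from $-\infty$, we find a map $R_*$ such that
$$|\partial_sR(s,v)|+|R(s,v)-R_*(v)|\le Ct^\theta(1+|v|)\qquad\text{for }|v|\le c_1t^{-\theta}.\tag{5.9}$$
The map $R_*$ is a continuous selection from the maps $P_J^0v+c_J$.

Proximal maps are exactly the nonexpansive gradients of convex functions [14]. So $R_*$ is the proximal map of a proper closed convex function $V_*$.

This function is polyhedral. Indeed, a continuous selection from finitely many affine maps agrees with one of them on each member of a finite cover by polyhedra [17, Chapter 2]. On such a member, differences of $R_*v$ are orthogonal to differences of the subgradients $v-R_*v$. The two subgradient inequalities then show that $V_*$ is affine on the image of that member. The images are polyhedra. Their union, the domain of $\partial V_*$, is therefore closed and equals $\operatorname{dom}V_*$.

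Write $V_*=\tilde V+\Psi_{\operatorname{dom}V_*}$ with $\tilde V$ convex and Lipschitz, and let $\Gamma$ be the recession cone of $\operatorname{dom}V_*$. The proximal map of $\gamma^{-2}V_*(\gamma\,\cdot)$ is $\gamma^{-1}R_*(\gamma\,\cdot)$. It tends to $\Pi_\Gamma$ as $\gamma\to\infty$, because $\gamma^{-1}\operatorname{dom}V_*\to\Gamma$ and the finite part has Lipschitz constant $O(1/\gamma)$.

*Step 3: Passage to the limit.* Let $s_i\to-\infty$, and consider two cases:

- (A) $\gamma_i=1$, and $V_\infty=V_*$;
- (B) $\gamma_i\to\infty$, $\gamma_ie^{\theta s_i}\to0$, and $V_\infty=\Psi_\Gamma$.

Suppose that the functions $\mathcal N(s_i+\cdot)/\gamma_i$ are locally uniformly bounded. Put $(w_i,\nu_i)=\gamma_i^{-1}(w,\nu)(s_i+\cdot)$. Along a subsequence, $\nu_i\rightharpoonup\nu_\infty$ in $L^2_{\rm loc}$, and $w_i\to w_\infty$ weakly in $H^1_{\rm loc}$ and locally uniformly.

We claim that $w_\infty$ takes values in $\operatorname{dom}V_\infty$, and that
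$$\limsup_i\,[\nu_i,\chi(z-w_i)]\le\int\chi\big(V_\infty(z)-V_\infty(w_\infty)\big)ds\tag{5.10}$$
for every $z\in H^1_{\rm loc}$ with values in $\operatorname{dom}V_\infty$.

Let $V_i(s,v)=\gamma_i^{-2}V(s_i+s,\gamma_iv)$, with proximal map $R_i$, and let $R_\infty$ be the proximal map of $V_\infty$. By (5.9), $R_i\to R_\infty$ and $\partial_sR_i\to0$ locally uniformly. The Moreau envelope $V_i(s,R_i)+\frac12|v-R_i|^2$ has gradient $v-R_i$ in $v$. After adding a function of $s$ to $V_i$, which does not affect (5.8), the envelopes therefore converge. Hence
$$V_i(s,R_i(s,v))\to V_\infty(R_\infty v)\quad\text{locally uniformly}.$$
The subgradient inequalities at the points $R_i(s,v)$ now show that $V_i(s,w_i(s))$ is locally bounded below, with lower limit at least $V_\infty(w_\infty(s))$.

First take $z=\sum_l\varphi_l(s)z_l$ piecewise linear, with hat functions $\varphi_l$ and $z_l\in\operatorname{dom}V_\infty$. A polyhedral function is subdifferentiable throughout its domain, so $z_l=R_\infty v_l$ for some $v_l$. The functions
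$$z^i=\sum_l\varphi_l(s)R_i(s,v_l)$$
converge to $z$ in $W^{1,\infty}_{\rm loc}$. By convexity, $V_i(s,z^i)\le\sum_l\varphi_lV_\infty(z_l)+o(1)$.

Insert $z^i$ in the rescaled inequality (5.8). The term containing $\mu$ tends to zero. Fatou's lemma gives (5.10) with $\sum_l\varphi_lV_\infty(z_l)$ in place of $V_\infty(z)$. The left side is finite, so $w_\infty$ lies in the closed set $\operatorname{dom}V_\infty$. Finally, approximate a general $z$ by its piecewise linear interpolants and use continuity of $V_\infty$ on its domain.

*Step 4: $\mathcal N$ is bounded.* Suppose not. Let $\varepsilon_i\downarrow0$, and let $s_i$ maximize $\mathcal N(s)/(1+\varepsilon_ie^{-\theta s})$ over a fixed half-line $s\le s_0$. The maximum exists by (5.7). Then $s_i\to-\infty$, the numbers $\gamma_i=\mathcal N(s_i)$ satisfy (B), and
$$\mathcal N(s_i+s)\le\gamma_i\max(1,e^{-\theta s})\qquad\text{for } s\le s_0-s_i.\tag{5.11}$$

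Apply (5.10) to large multiples of a constant $z\in\Gamma$. This gives $[\nu_\infty,\chi z]\le0$, so $e^{(a-1)s}\langle\nu_\infty,z\rangle$ is nonincreasing. Its limit at $-\infty$ is zero, by (5.11) and $\theta<a-1$. Thus $\langle\nu_\infty,z\rangle\le0$ for all $z\in\Gamma$, and so $\langle\nu_\infty,w_\infty\rangle\le0$ almost everywhere.

For $\chi=e^{\rho s}\psi$ we have the identity
$$[\nu,\chi v]=-\int\chi\langle\nu,v'+av\rangle-\int e^{\rho s}\psi'\langle\nu,v\rangle.\tag{5.12}$$
So (5.10) with $z=0$, together with (5.7), yields
$$c\limsup_i\int\psi e^{\rho s}|\nu_i|^2\le-\int\psi'e^{\rho s}\langle\nu_\infty,w_\infty\rangle .$$
Let $\psi$ rise linearly from $0$ to $1$ on $[-\ell-1,-\ell]$, equal $1$ on $[-\ell,0]$, and fall linearly to $0$ on $[0,1]$. The falling part contributes at most zero to the right side. By (5.11), the rising part contributes at most $Ce^{-(\rho-2\theta)\ell}$. On the other hand, (5.11) and the choice of $\gamma_i$ give
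$$\int_{-\ell}^0e^{\rho s}|\nu_i|^2\ge1-e^{-(\rho-2\theta)\ell}.$$
Since $\rho>2\theta$, this is a contradiction for large $\ell$.

*Step 5: A monotone quantity.* Case (A) now applies to every sequence $s_i\to-\infty$. By (D2), $\mathcal A(s,\cdot)$ converges locally uniformly to a Lipschitz, strongly monotone gradient $\mathcal A_*$. Its inverse is $\nabla\Lambda$, for a strongly convex function $\Lambda$ with Lipschitz gradient.

Taking $z=w_\infty$ in (5.10) gives
$$\limsup_i\int\chi\langle\nu_i,w_i'\rangle\le\int\chi\langle\nu_\infty,w_\infty'\rangle.$$
For bounded measurable $\tilde\nu$, strong monotonicity and (5.7) then give
$$c\limsup_i\int\chi|\nu_i-\tilde\nu|^2\le\int\chi\big\langle\nu_\infty-\tilde\nu,\ w_\infty'+aw_\infty-\mathcal A_*(\tilde\nu)\big\rangle .$$
Let $\tilde\nu\to\nu_\infty$ in $L^2_{\rm loc}$. It follows that $\nu_i\to\nu_\infty$ in $L^2_{\rm loc}$ and $w_i\to w_\infty$ in $H^1_{\rm loc}$. Consequently
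$$\nu_\infty=\nabla\Lambda(w_\infty'+aw_\infty),\qquad[\nu_\infty,\chi(z-w_\infty)]\le\int\chi\big(V_*(z)-V_*(w_\infty)\big).\tag{5.13}$$

For a curve $v$ define
$$\Phi_v(s)=\int_{-\infty}^0e^{\rho\tau}\big[\Lambda(v'+av)+\tilde V(v)\big](s+\tau)\,d\tau,\qquad W_v=\Phi_v-\frac1a\Lambda(av).$$
In (5.13) take $z=w_\infty(\cdot+\varepsilon)$ and $\chi=e^{\rho\,\cdot}\psi$. Let $\psi$ tend to the characteristic function of $(-\infty,s]$, where $s$ is a Lebesgue point of $\nu_\infty$. By (5.12) and convexity of $\Lambda$,
$$\langle\nu_\infty(s),w_\infty(s+\varepsilon)-w_\infty(s)\rangle\le\Phi_{w_\infty}(s+\varepsilon)-\Phi_{w_\infty}(s).$$
The function $\Phi_{w_\infty}$ is locally absolutely continuous. Dividing by $\varepsilon\downarrow0$, we obtain almost everywhere
$$W_{w_\infty}'\ge\langle\nabla\Lambda(w_\infty'+aw_\infty)-\nabla\Lambda(aw_\infty),w_\infty'\rangle\ge c|w_\infty'|^2.\tag{5.14}$$

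*Step 6: Convergence.* If $w_\infty$ equals a constant $w_0$ on an interval, then (5.13) gives
$$\nu_0=\nabla\Lambda(aw_0),\qquad(a-1)\nu_0\in\partial V_*(w_0).$$
Call any such $w_0$ an equilibrium. It satisfies $w_0=R_*(w_0+(a-1)\nu_0)$, so for some $J$
$$w_0=P_J^0\big(w_0+(a-1)\nu_0\big)+c_J.\tag{5.15}$$
Two equilibria with the same $J$ satisfy $\langle\Delta w_0,\Delta\nu_0\rangle=0$, and hence coincide. There are thus finitely many equilibria. Call the values of $W$ on these constant curves *critical*.

The function $W_w$ is bounded and continuous. Along the subsequences of Step 5, $W_w(s_i+\cdot)\to W_{w_\infty}$ locally uniformly. We claim that $W_w$ has a limit at $-\infty$.

If not, there are a noncritical value $\kappa$, a number $\kappa_1<\kappa$, and intervals $[s_i,\tilde s_i]$ tending to $-\infty$, such that
$$W_w(s_i)=\kappa,\qquad W_w\le\kappa\ \text{ on }[s_i,\tilde s_i],\qquad W_w(\tilde s_i)\le\kappa_1.$$
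Pass to a limit along $s_i$. By (5.14), $\tilde s_i-s_i\to\infty$ and $W_{w_\infty}=\kappa$ on $[0,\infty)$. So $w_\infty$ equals an equilibrium on this half-line. Letting $s\to+\infty$ shows that $\kappa$ is critical, a contradiction.

It follows from the claim and (5.14) that every limit $w_\infty$ is an equilibrium. The set of limit points of $w(s)$ is connected and finite. Hence $w(s)\to w_0$ for a single equilibrium, and $\nu(s+\cdot)\to\nu_0$ in $L^2_{\rm loc}$.

Put $\lambda^+=\bar\lambda+\nu_0t^{a-1}$. Since $\mathcal N$ is bounded, $a\in I(\lambda^+)$. The curve attached to $\lambda^+$ is $\bar y+w_0t^a+o(t^a)$. So (5.15) says that the $J$-defect of $\lambda^+$ is $o(t^a)$. □

**Lemma 5.7** *For every $N$ there are Puiseux germs $y_N,\lambda_N,\zeta_N$ with*
$$|y-y_N|+|\zeta-\zeta_N|+\|\lambda-\lambda_N\|_t=O(t^N).$$

**Proof.** Assume (5.5). Form a finite family consisting of the zero reference and, for each $J$ for which one exists, a reference $\lambda_J$ with $J$-defect $O(t^{b+1})$. The sets $I(\cdot)$ are intervals with left endpoint $1$. Choose a member $\bar\lambda$ for which this interval is largest. By Lemma 5.3, it contains $[1,1+\delta)$.

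We claim that $b\in I(\bar\lambda)$. Choose $\theta<\delta$ as in Lemma 5.6, with $b\in\theta\mathbb Z$. If the claim fails, let $a$ be the least point of $\theta\mathbb Z\cap(1,b]$ outside $I(\bar\lambda)$. Lemma 5.6 provides $\lambda^+$ and $J$. The defect of $\lambda^+$ is a Puiseux germ, so it is $O(t^\beta)$ for some $\beta\in(a,b+1]$. By Lemma 5.5, $\lambda_J$ exists and $\lambda_J-\lambda^+=o(t^{a-1})$. Then $a\in I(\lambda_J)$, contrary to the choice of $\bar\lambda$.

Thus $\|\lambda-\bar\lambda\|_t=o(t^{b-1})$. The Puiseux germs $\bar y$ and $\int_0^tB(s,\bar\lambda,\zeta^\circ)\,ds$ now satisfy (5.5) with $a_0+\frac12$ in place of $a_0$. Since (5.5) holds for $a_0=1$ with $y^\circ=0$ and $\zeta^\circ=0$, induction completes the proof. □

The last lemma of this section will be used to prove convergence. Call $\hat\xi\in\mathbb L^d$ *generic* if $(t,\hat\xi)$ belongs to no definable set with empty interior. A *tube* about $\hat\xi$ is a set
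$$\{(t,\xi^\circ(t)+t^Nv):\ 0<t<\varepsilon,\ |v|<\varepsilon\},$$
where $N\in\mathbb N$, $\xi^\circ$ is a Puiseux germ and $\hat\xi-\xi^\circ=o(t^N)$.

If $\hat\xi$ is generic, a definable set containing $(t,\hat\xi)$ contains it as an interior point. By (D4), it then contains a tube. In particular, every definable identity or inequality valid at $(t,\hat\xi)$ is valid on a tube.

**Lemma 5.8** *Let $\hat\xi$ be generic.*

*(i) On some tube, a given definable function $F(t,\xi)$ has the form $t^\alpha\tilde F(t^{1/D},v)$, with $\alpha\in\mathbb Q$ and $\tilde F$ analytic at the origin.*

*(ii) Suppose that $\dot{\hat\xi}=X(t,\hat\xi)$, where $X$ is definable and $X_\xi(t,\hat\xi)=O(1/t)$. Then $\hat\xi$ is a Puiseux germ.*

**Proof.** (i) The stated form persists on tubes with larger $N$, and is preserved by sums and products.

Let $F$ have this form. If $F(t,\hat\xi)=0$, then $F$ vanishes on a tube. Otherwise pass to a tube with $N'$ much larger than $N$. The substitution $v=v^\circ(t)+t^{N'-N}v'$ makes $F$ a power of $t$ times an analytic function that does not vanish at the origin. In either case $F$ has constant sign on a tube, and its reciprocal and roots, where defined, have the stated form.

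Now apply a restricted analytic function to functions $F_1,\dots,F_l$ of this form. The signs of $1-F_i^2$ are constant on a tube. Either the composite vanishes there, or every $F_i$ is bounded and hence analytic in $(t^{1/D},v)$. The composite is then analytic too. So (i) holds for all terms. By (D3) and genericity, it holds for $F$.

(ii) Choose a tube on which (i) holds for $X$ and $|X_\xi|\le C_1/t$, with $N>C_1$. The series $\hat v=t^{-N}(\hat\xi-\xi^\circ)$ is $o(1)$ and solves
$$t\dot v+Nv=\mathcal G(t,v):=t^{1-N}\big[X(t,\xi^\circ+t^Nv)-\dot\xi^\circ\big].$$
We have $|\mathcal G_v|\le C_1$ and $\mathcal G(t,\hat v)=o(1)$, so $\mathcal G(t,0)=o(1)$. Thus $\mathcal G$ is bounded. It is therefore analytic in $(\omega,v)$, where $\omega=t^{1/D}$ for a suitable $D$, and it vanishes at the origin.

The Briot–Bouquet theorem [12, Chapter 4] states that an analytic system $\omega\,dv/d\omega=F(\omega,v)$ with $F(0,0)=0$ has an analytic solution with $v(0)=0$, provided no eigenvalue of $F_v(0,0)$ is a positive integer. Here $F=D(\mathcal G-Nv)$, and all eigenvalues have negative real part. Let $v$ be this solution. If $\hat v-v$ had a leading term of exponent $\alpha>0$, the equation would give $\alpha+N\le C_1$. Hence $\hat v=v$. □

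## 6 Proofs of Theorems 3.1, 3.2 and 4.2

We retain the setting of Lemma 5.2. The germs of Lemma 5.7 converge in $\mathbb L$ to series $\hat y,\hat\lambda,\hat\zeta$, each of which is $o(1)$.

The Puiseux germ $y_N-\int_0^tA(s,\lambda_N,\zeta_N)\,ds$ is $O(t^N)$, so its derivative is $O(t^{N-1})$. The same holds for $\zeta_N$ and $B$. Also, if $\phi_j(t,\hat y)\neq0$, then $\phi_j(t,y(t))$ has the same leading term, and constraint $j$ would have been discarded. Therefore
$$\dot{\hat y}=A(t,\hat\lambda,\hat\zeta),\qquad\dot{\hat\zeta}=B(t,\hat\lambda,\hat\zeta),\qquad\phi_j(t,\hat y)=0\ \text{ for all }j.\tag{6.1}$$

Put $a_j=\nabla\phi_j(t,\hat y)$. We claim that there are $\eta_j\in\mathbb L$ with
$$\dot{\hat\lambda}=\sum_j\eta_ja_j,\qquad\eta_j\ge0,\qquad\sum_j\eta_j\le1/t.\tag{6.2}$$
If not, separate $t\dot{\hat\lambda}$ from the convex hull of $0$ and the $a_j$ over $\mathbb L$. Normalizing and truncating the separating vector, we obtain a Puiseux germ $v$ such that, for large $N$ and small $t$,
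$$\langle v,t\dot\lambda_N\rangle\ge\tfrac12,\qquad\langle v,\nabla\phi_j(t,y(t))\rangle\le2 .$$
Let $\chi\ge0$ be smooth, nonzero and supported in $(1,2)$. Then
$$\int\chi(t/\varepsilon)\langle v,d\lambda\rangle\le C\mu((0,2\varepsilon))\to0,\qquad\int\chi(t/\varepsilon)\langle v,d\lambda_N\rangle\ge c.$$
For large $N$, integration by parts shows that the difference of the two integrals tends to zero with $\varepsilon$. This contradiction proves (6.2).

**Lemma 6.1** *The series $\hat y,\hat\lambda,\hat\zeta$ are Puiseux germs.*

**Proof.** Choose a minimal list $\hat\xi\in\mathbb L^d$ of components of $(\hat y,\hat\lambda,\hat\zeta)$ such that all components are definable functions of $(t,\hat\xi)$. If $d=0$, we are done. Otherwise $\hat\xi$ is generic, because in a non-open cell containing $(t,\hat\xi)$ some component of $\hat\xi$ would be a definable function of $t$ and the others.

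Let $\mathbb F$ be the field of values $F(t,\hat\xi)$ of definable functions. By Lemma 5.8(i), its elements have well-defined partial derivatives $F_t,F_\xi$, and the chain rule holds.

We drop the hats. For $v\in\mathbb L^d$ write $\delta F=F_\xi v$. The bounds of Lemma 5.2 and the $C^{1+}$ property of $\phi_j$ give
$$
\begin{gathered}
|\delta A|+|\delta B|\le C(|\delta\lambda|+|\delta\zeta|),\qquad|\delta a_j|+|\delta(\partial_t\phi_j)|\le C|\delta y|,\\
\langle\delta A,\delta\lambda\rangle\ge c|\delta\lambda|^2-C|\delta\lambda||\delta\zeta|.
\end{gathered}\tag{6.3}
$$
Let $Q$ be the orthogonal projection on the span of the $a_j$, and let $P=I-Q$. Their entries are bounded elements of $\mathbb F$, so $\dot P=O(1/t)$. Define a matrix $\mathcal M$ over $\mathbb F$ by
$$\mathcal Mv=(\delta y/t,\ P\delta\lambda,\ \delta\zeta).$$

This matrix is injective. Indeed, differentiating the last equation of (6.1) gives $\partial_t\phi_j+\langle a_j,A\rangle=0$. If $\mathcal Mv=0$, this identity and (6.3) give $\langle a_j,\delta A\rangle=0$ for all $j$. Hence $\langle\delta A,\delta\lambda\rangle=0$, and $\delta\lambda=0$. Since $\xi$ is a list of components of $(y,\lambda,\zeta)$, we get $v=0$.

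By (6.2), $P\dot\lambda=0$. Thus
$$\mathcal M\dot\xi=\big((A-y_t)/t,\ -P\lambda_t,\ B-\zeta_t\big).$$
It follows that $\dot\xi\in\mathbb F^d$, that is, $\dot\xi=X(t,\xi)$ with $X$ definable. For $F\in\mathbb F$ we then have $\dot F\in\mathbb F$ and
$$(\dot F)_\xi=\frac d{dt}F_\xi+F_\xi X_\xi.\tag{6.4}$$

The identities $\phi_j(t,y)=0$ give $Qy_\xi=0$. Differentiating in $t$ and using (6.4), we obtain $Q\,\delta A=\dot P\,\delta y$. Therefore
$$\langle\delta A,\delta\lambda\rangle\le|\delta A|\,|P\delta\lambda|+C|\delta\lambda|\,|\delta y|/t,$$
and (6.3) yields $|\delta\lambda|\le C|\mathcal Mv|$.

Applying $\delta$ to the identities $P\dot\lambda=0$ and $Pa_j=0$ gives
$$P\,\delta\dot\lambda=-(\delta P)\dot\lambda=\sum_j\eta_jP\,\delta a_j.$$
This has norm at most $C|\delta y|/t$. By (6.4),
$$(\dot{\mathcal M}+\mathcal MX_\xi)v=\big(\delta A/t-\delta y/t^2,\ \dot P\delta\lambda+P\delta\dot\lambda,\ \delta B\big),$$
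and the preceding estimates bound its norm by $C|\mathcal Mv|/t$.

Let $M$ consist of $d$ rows of $\mathcal M$ with the largest absolute determinant. By Cramer's rule, $|\mathcal Mv|\le C|Mv|$. Hence
$$(\dot M+MX_\xi)M^{-1}=O(1/t).$$
This remains true when $M$ is replaced by a sufficiently long truncation, whose entries are Puiseux germs. Then $M\xi$ is generic and satisfies the hypothesis of Lemma 5.8(ii). So $\xi$ is a Puiseux germ, and so are $\hat y,\hat\lambda,\hat\zeta$. □

The linear system (6.2) now has Puiseux coefficients, so we may choose the $\eta_j$ to be Puiseux germs.

**Lemma 6.2** *For small $t>0$, $(y,\lambda,\zeta)=(\hat y,\hat\lambda,\hat\zeta)$.*

**Proof.** Put $Y=y-\hat y$, $M=\lambda-\hat\lambda$ and $\beta=-\sum_j\eta_j\phi_j(t,y)\ge0$. Define
$$\mathcal E(t)=\int_0^t(|M|^2+\beta),\qquad\kappa(t)=\mathcal E(t)/t,\qquad\kappa^*(t)=\sup_{s\le t}\kappa(s).$$
By Lemma 5.7, $\kappa=O(t^N)$ for every $N$. Gronwall's inequality gives
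$$|Y|+|\zeta-\hat\zeta|\le Ct\kappa^{1/2}.$$

By (6.1), both $\langle a_j,Y\rangle$ and $\langle\nabla\phi_j(t,y),Y\rangle$ equal $\phi_j(t,y)+O(|Y|^2)$. Hence
$$\langle dM,Y\rangle=\beta\,dt+O(|Y|^2)(d\mu+dt/t).$$
Integrating $d\langle M,Y\rangle$ and using (5.3), we get
$$\langle M(t),Y(t)\rangle\ge c\,\mathcal E(t)-Ct^2\kappa^*(t).\tag{6.5}$$

For an upper bound, consider the cones
$$\Gamma(s)=\{v:\ \langle a_j(s),v\rangle\le0\text{ for all }j,\text{ with equality if }\eta_j\not\equiv0\}.$$
Fix $t$ and put $z(s)=\Pi_{\Gamma(s)}Y(t)$ for $0<s\le t$. Then $|z|\le|Y(t)|$. By Lemma 5.4, $|\dot z(s)|\le Cs^{\theta-1}|Y(t)|$ for some $\theta\in(0,1]$.

The definition of $\Gamma$ gives $\langle dM,z\rangle\le C|Y||z|\,d\mu$. Summing over dyadic intervals gives $\int_0^ts^{\theta-1}|M|\,ds\le Ct^\theta\kappa^*(t)^{1/2}$. Since $M(0^+)=0$, it follows that
$$\langle M(t),z(t)\rangle\le Ct^{1+\theta}\kappa^*(t).$$
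Each nonzero $\eta_j$ is bounded below by a power of $t$. So (5.4) gives, for some $N_0$,
$$|Y(t)-z(t)|\le t^{-N_0}\big(\beta(t)+|Y(t)|^2\big).$$
Combining these estimates with (6.5), we have almost everywhere
$$c\,\mathcal E\le Ct^{1+\theta}\kappa^*+Ct^{-N_0}\dot{\mathcal E}^{1/2}\big(\dot{\mathcal E}+\kappa\big).\tag{6.6}$$

Where $\dot\kappa<0$ we have $\dot{\mathcal E}<\kappa$. There the last term of (6.6) can be absorbed on the left, because $\kappa$ vanishes to infinite order, and we get $\kappa\le\kappa^*/2$. Thus $\kappa$ is nondecreasing on each component of $\{\kappa>\kappa^*/2\}$. It therefore cannot drop below its running maximum. Hence $\kappa=\kappa^*$ and $\dot{\mathcal E}\ge\kappa$.

Now (6.6) reduces to $\mathcal E\le Ct^{-N_0}\dot{\mathcal E}^{3/2}$. If $\mathcal E(t)>0$ for all $t>0$, integration gives $\mathcal E\ge ct^{2N_0+3}$, which is impossible. So $\mathcal E$ vanishes near $0$. Since $M$ is right continuous, the lemma follows. □

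**Proof of Theorem 3.1.** By Lemmas 5.2, 6.1 and 6.2, $\bar x$, $q$ and $\bar u$ are bounded Puiseux germs to the right of every time in $[S,T)$.

Reversing time, and replacing $(f,G,q)$ by $(-f,-G,-q)$, preserves the hypotheses and the extremal conditions. The same conclusion therefore holds to the left of every time in $(S,T]$.

By compactness, the three functions are definable on $[S,T]$ and analytic off a finite set. The functions $h_j(t,\bar x(t))$ are then definable, so their zero sets are finite unions of points and intervals. This gives (i) and (ii). □

**Proof of Theorem 3.2.** We compare $\bar x$ with its chords, a device used for Finsler geodesics in [13].

By Lemma 5.1, the normals $e(t)=G^Tq-\nabla_uL\in N_{U(t)}(\bar u(t))$ are bounded. Lipschitz continuity of $U$ gives
$$\langle e(t)-e(s),\bar u(t)-\bar u(s)\rangle\ge-C|t-s|.$$
Using (H1) and (H2), we obtain for almost all $s,t$
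$$\sigma|\bar u(t)-\bar u(s)|^2\le\langle q(t)-q(s),\dot{\bar x}(t)-\dot{\bar x}(s)\rangle+C|t-s|.\tag{6.7}$$

Let $I\subset[S,T]$ be an interval of small length $\ell$, and let $x_I$ be the affine function that agrees with $\bar x$ at its ends. The integral over $I\times I$ of the inner product in (6.7) equals
$$2\ell\int_I\langle q,\dot{\bar x}-\dot x_I\rangle\,dt=2\ell\int_I\langle dq,x_I-\bar x\rangle .$$

The function $t\mapsto h_j(t,x_I(t))$ has a uniformly Lipschitz derivative and is non-positive at the ends of $I$. So it is at most $C\ell^2$ on $I$. On $\operatorname{supp}\mu_j$ it follows that
$$\langle\nabla_xh_j(t,\bar x),x_I-\bar x\rangle\le h_j(t,x_I)+C\ell^2\le C\ell^2.$$
Since $\dot p$ is bounded and the $\mu_j$ are finite, $\int_I\langle dq,x_I-\bar x\rangle\le C\ell^2$. Hence
$$\ell^{-2}\iint_{I\times I}|\bar u(t)-\bar u(s)|^2\,ds\,dt\le C\ell .$$
By Campanato's theorem [6], this bound on the mean square oscillation implies Hölder continuity with index $1/2$. □

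**Proof of Theorem 4.2.** As before, it suffices to work to the right of a time $0$ and to discard constraints that are inactive on some interval $(0,\varepsilon)$. If none remain, $(\bar x,q)$ solves an analytic differential equation, and there is nothing more to prove.

Otherwise, by (PLI), the numbers $G^T\nabla_xh_j$ are nonzero and have the same sign. Straighten $G$ by an analytic change of state variables, solve the equations $h_j=0$ for the straightened variable, and take its derivative as the control. These operations preserve extremals. The system becomes
$$\dot y=f(t,y,z),\qquad\dot z=u,\qquad g_j:=z-\psi_j(t,y)\ge0 .$$

The control is continuous by Theorem 3.2. So $\dot g_j=0$ at the zeros of $g_j$, including $t=0$, where they accumulate. If $p$ now denotes the costate of $y$, the extremal equations give
$$dp=(L_y-f_y^Tp)\,dt+\sum_j\nabla_y\psi_j\,d\mu_j,\qquad d\dot g_j=F_j(t,y,z,u,p)\,dt-\frac{d\mu}{L_{uu}},\tag{6.8}$$
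with analytic functions $F_j$.

Let $(y^\circ,z^\circ,u^\circ)$ be the analytic trajectory with the same initial state along which $g_1\equiv0$. Let $p^\circ$ solve the first equation of (6.8) along it, with all $\mu_j=0$ and $p^\circ(0)=p(0^+)$. Denote the resulting values of $g_j$ and $F_j$ by $d_j(t)$ and $F_j^\circ(t)$. These functions are analytic, and $F_j^\circ-F_1^\circ=\ddot d_j$.

Put
$$\gamma(t)=\max_j\sup_{[0,t]}g_j,\qquad\Theta(t)=\sup_{[0,t]}|\dot g_1|+\mu((0,t]).$$
The difference $g_j-g_1$ depends only on $(t,y)$, and its derivative only on $(t,y,z)$. Gronwall's inequality therefore gives
$$|g_j-g_1-d_j|\le Ct\gamma,\qquad|\dot g_j-\dot g_1-\dot d_j|\le C\gamma,\qquad|F_j-F_j^\circ|\le C\Theta.\tag{6.9}$$
Let $b\in[2,\infty]$ be the least order of vanishing of the $d_j$ at $0$. Let $a$ be the smaller of $b$ and the order of $t^2F_1^\circ$. We read $t^\infty$ as $0$.

Call $t$ a *contact time* if some $g_j(t)=0$. Integrate (6.8), for a constraint active there, up to the last contact time not exceeding $t$. This gives $\mu((0,t])\le C(t^{a-1}+t\Theta(t))$. The same bound for $\dot g_1$ follows from (6.8). Hence
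$$\Theta=O(t^{a-1}),\qquad\gamma=O(t^a).$$

We claim that $\gamma(t)\le Ct^b$ at all small contact times. This is already proved if $a=b$. If $a<b$, then $F_j=c_0t^{a-2}+O(t^{a-1})$ for all $j$, with the same $c_0\ne0$. A negative $c_0$ would make $g_1$ negative, so $c_0>0$.

Let $(s_1,s_2)$ be a maximal interval without contact, with $g_i(s_1)=0$ and $g_j(s_2)=0$. On it $g_i$ is convex and increasing. By (6.9),
$$\min_lg_l\le g_i\le s_2\,\dot g_i(s_2)=s_2\,(\dot g_i-\dot g_j)(s_2)\le C\big(s_2^b+s_2\gamma(s_2)\big).$$
Using (6.9) once more, we get $\gamma(t)\le C(t^b+t\gamma(t))$ at contact times. This proves the claim.

If $b<\infty$, choose $j$ such that $d_j$ has order $b$. By the claim and (6.9), $g_j-g_1=d_j+O(t^{b+1})$ has a fixed strict sign at all small contact times. Then one of $g_1,g_j$ has no zeros for small $t>0$, and it would have been discarded.

So $b=\infty$, and $\gamma$ vanishes near $0$. The active set is constant there, and the extremal coincides with the analytic trajectory $(y^\circ,z^\circ,u^\circ)$. Time reversal and compactness complete the proof. □
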